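# Convergence Thresholds for the Distributed Barzilai–Borwein Method over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns ADBB, a distributed method that combines local Barzilai–Borwein (BB) step-sizes, row-stochastic gradient tracking and $H$ consensus rounds per update. Its known convergence theorem assumes a bound on the step-sizes that the method will generate. That bound is guaranteed in advance only for condition numbers $\kappa<2$. Leaving the algorithm unchanged, we replace this assumption by conditions on the problem. Let $\tau<1$ be the total variation distance between the Perron vector and the uniform vector. For general smooth strongly convex costs and large enough $H$, ADBB converges globally and linearly when $\kappa\le 3-\tau$, and it can diverge when $\kappa>1+1/\tau$. For arbitrary $\kappa$, it converges linearly whenever an explicit heterogeneity index $\Theta$ of the local Hessians is below $2$. This convergence is global for quadratic costs and local for $C^2$ costs, and for quadratics $H$ need only grow logarithmically with $\kappa$. The constant $2$ is sharp on every network with at least two agents.

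**Keywords:** Multi-agent systems; distributed optimization; BB method; row-stochastic weights; sharp thresholds.

## 1. Introduction

In many estimation and learning tasks, the data are held by $m$ agents that communicate over one-way links. The agents must solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. Throughout, each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. Since $\mu$ and $L$ are seldom known, step-sizes computed from local data are attractive.

### 1.1. Literature Review

The BB method [3] converges on strongly convex quadratics [6], and the convergence is linear [7]. Li and Sun [8] obtained the factor $1-1/\kappa$, and Azmi and Kunisch [9] treated Hilbert spaces. Yang and Yuan [10] recently found the sharp asymptotic factor, including for local convergence on nonquadratic problems. On general strongly convex functions the method can cycle [11]. All of these results are centralized: the step-size is computed from the function being minimized.

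Over directed networks, Xi et al. [4] achieved linear convergence with row-stochastic weights, and FROST [5] allowed uncoordinated constant step-sizes. Gao et al. [2] combined local BB step-sizes with multi-consensus on undirected networks. Hu et al. [1] carried this to unbalanced directed networks, obtaining ADBB. Their main result [1, Theorem 1] assumes

$$\pi^\top\alpha_k<\frac{2}{mL}\qquad\text{for all }k,\tag{2}$$

where $\pi$ is the Perron vector and $\alpha_k$ is the vector of step-sizes. Its proof uses the stronger bound $m\pi^\top\alpha_k\le 2/L-\mu/L^2$, whose undirected form is the hypothesis of [2, Theorem 1].

Other work safeguards the spectral step [12], uses different adaptive rules [13, 14], or obtains acceleration with tuned parameters [15]. Those results concern other algorithms. To our knowledge, [1, 2] give the best available guarantees for gradient tracking with unsafeguarded local BB steps.

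### 1.2. Motivations

The user of ADBB does not choose $\alpha_k$, and the BB formulas ensure only $m\alpha_k^i\le1/\mu$. Hence (2) is guaranteed only for $\kappa<2$. It also excludes the long steps for which the BB method is used. This paper asks which problems and networks make ADBB converge.

### 1.3. Contributions

(1) ADBB converges globally and linearly for $\kappa\le3-\tau$, with no assumption on the generated step-sizes (Theorem 1(a)). This enlarges the known range on every network. We also weaken (2) for all $\kappa$ (Theorem 1(b)).

(2) If $\Theta<2$, no restriction on $\kappa$ is needed for global convergence on quadratics or local convergence on $C^2$ costs (Theorem 2). The constants for quadratics are dimension-free.

(3) Every family of commuting Hessians with $\Theta>2$ gives a divergent instance (Theorem 3). This determines the exact condition-number threshold of each network for quadratics. For general costs it locates the threshold within $(1-\tau)^2/\tau$ (Corollary 1).

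### 1.4. Organization

Section 2 states the assumptions and Section 3 recalls ADBB. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

### 1.5. Basic Notations

| Symbols | Definitions |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm or spectral norm |
| $\pi$, $\underline\pi$ | left Perron vector of the weight matrix, with sum $1$, and its least entry |
| $\tau$ | $\frac12\sum_i\lvert\pi_i-1/m\rvert\in[0,1)$ |
| $x^*$, $f^*$ | minimizer and minimum of $f$ |
| $\operatorname{avg}_i u_i$ | $\frac1m\sum_i u_i$ |

## 2. Preliminaries

### 2.1. Communication Network Model

**Assumption 1.** The weight matrix $A$ is row-stochastic with positive diagonal, and its directed graph is strongly connected.

As in [1, Lemma 2], the mixing rate
$$\sigma=\|\operatorname{diag}(\pi)^{1/2}(A-\mathbf 1\pi^\top)\operatorname{diag}(\pi)^{-1/2}\|$$
is less than $1$. Put $W=A^H$ and $\varepsilon=\max_{i,j}|W_{ij}/\pi_j-1|$. Since $W-\mathbf 1\pi^\top=(A-\mathbf 1\pi^\top)^H$, we have $\varepsilon\le\sigma^H/\underline\pi$. Thus $\varepsilon\le\varepsilon_0$ whenever

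$$H\ge H(\varepsilon_0):=\frac1{1-\sigma}\ln\frac1{\underline\pi\,\varepsilon_0}.$$

### 2.2. Problem Class

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

When the costs are $C^2$ near $x^*$, let $Q_i=\nabla^2f_i(x^*)$ and $Q=\operatorname{avg}_iQ_i$. The *heterogeneity index* is

$$\Theta=\max_{u\ne0}\ \sum_{i=1}^m\pi_i\,\frac{u^\top Qu}{u^\top Q_iu}.$$

**Remark 1.** The index compares the agents with one another and can be small when $\kappa$ is large. For example, $Q_i\succ Q/2$ for all $i$ implies $\Theta<2$ on every network.

## 3. The ADBB Method

### 3.1. The Barzilai–Borwein Step-Sizes

For $k\ge1$ let $s_k^i=x_k^i-x_{k-1}^i$ and $v_k^i=\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)$. The long and short rules of [1] are

$$m\alpha_k^i=\frac{\|s_k^i\|^2}{(s_k^i)^\top v_k^i},\qquad m\alpha_k^i=\frac{(s_k^i)^\top v_k^i}{\|v_k^i\|^2}.\tag{3}$$

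If $s_k^i=0$, the agent reuses its last quotient. If it has none, it computes one from any two distinct points.

We call step-sizes *admissible* if, for all $k\ge1$,

$$\frac1L\le m\alpha_k^i\le\frac{\|s_k^i\|^2}{(s_k^i)^\top v_k^i},$$

where the upper bound is read as $1/\mu$ when $s_k^i=0$. By cocoercivity and the Cauchy–Schwarz inequality, both rules in (3) are admissible, as is any switching between them. Admissible step-sizes satisfy $m\alpha_k^i\le1/\mu$.

### 3.2. The Iteration

ADBB starts from arbitrary $x_0^i$ and $\alpha_0^i>0$, with $z_0^i=\nabla f_i(x_0^i)$ and $y_0^i$ the $i$-th unit vector of $\mathbb R^m$. It then iterates

$$\begin{aligned}
x_{k+1}^i&=\sum_jW_{ij}(x_k^j-\alpha_k^jz_k^j),\qquad y_{k+1}^i=\sum_jW_{ij}y_k^j,\\
z_{k+1}^i&=\sum_jW_{ij}\Big(z_k^j+\frac{\nabla f_j(x_{k+1}^j)}{[y_{k+1}^j]_j}-\frac{\nabla f_j(x_k^j)}{[y_k^j]_j}\Big).
\end{aligned}$$

We measure the error and the initial data by

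$$r_k=\max_i\|x_k^i-x^*\|,\qquad G=L^{-1}\operatorname{avg}_i\|\nabla f_i(x^*)\|,\qquad D=r_1+\varepsilon G.$$

## 4. Convergence Analysis

Throughout this section, Assumptions 1–2 hold and the step-sizes are admissible. Dividing the costs by $L$ and multiplying the step-sizes by $L$ leaves $x_k^i$ unchanged. In the lemmas and proofs we therefore take $L=1$ and $\mu=1/\kappa$. Define

$$\beta_k^i=m\alpha_k^i,\qquad \beta_k=\sum_i\pi_i\beta_k^i,\qquad \bar x_k=\sum_i\pi_ix_k^i,\qquad g_k=\nabla f(\bar x_k),\qquad x_k^+=\bar x_k-\beta_kg_k.$$

For $k\ge1$ we have $\beta_k^i,\beta_k\in[1,\kappa]$. For $x\ne x'$ put

$$\ell_i(x,x')=\frac{\langle\nabla f_i(x')-\nabla f_i(x),x'-x\rangle}{\|x'-x\|^2}\in[1/\kappa,1],\qquad B(x,x')=\sum_i\frac{\pi_i}{\ell_i(x,x')}.$$

Write $B_k=B(\bar x_k,x_k^+)$ when $g_k\ne0$.

We first show that ADBB is a perturbation of the scheme $\bar x_{k+1}=x_k^+$, $\beta_{k+1}\le B_k$. The second relation ties each step-size to the preceding step. It is not used in [1, 2], and it is what lets us dispense with (2).

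### 4.1. Auxiliary Relations

We split the network error as in [1, 4]. Let $w_k^i=z_k^i/m$ and $\bar w_k=\sum_i\pi_iw_k^i$, and set

$$e_k^x=\max_i\|x_k^i-\bar x_k\|,\quad e_k^z=\max_i\|w_k^i-\bar w_k\|,\quad e_k^y=2\varepsilon^k(G+r_k),\quad E_k=e_k^x+e_k^y+e_k^z.$$

**Lemma 1.** *If $\varepsilon\le1/2$, then $E_1\le e_1^x+4\varepsilon(G+r_1)\le4D$. For $k\ge1$,*

$$E_{k+1}\le12\kappa\varepsilon(E_k+\|g_k\|),\qquad\|\bar x_{k+1}-x_k^+\|\le\kappa E_k.$$

*Proof.* For any vectors $u^1,\dots,u^m,u$,

$$\Big\|\sum_j(W_{ij}-\pi_j)u^j\Big\|\le\varepsilon\sum_j\pi_j\|u^j-u\|.\tag{4}$$

From $W^k-\mathbf 1\pi^\top=(W-\mathbf 1\pi^\top)^k$ we get $|[y_k^i]_i-\pi_i|\le\varepsilon^k\pi_i$ for $k\ge1$. Hence $p_k^i:=\pi_i\nabla f_i(x_k^i)/[y_k^i]_i$ satisfies
$$\operatorname{avg}_i\|p_k^i-\nabla f_i(x_k^i)\|\le e_k^y\qquad(k\ge1).$$
The tracking update reads

$$w_{k+1}^i=\sum_jW_{ij}\Big(w_k^j+\frac{p_{k+1}^j-p_k^j}{m\pi_j}\Big),\qquad w_0^j=\frac{p_0^j}{m\pi_j}.$$

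Therefore $\bar w_k=\operatorname{avg}_jp_k^j$, and so $\|w_k^i-g_k\|\le E_k$. Since $\bar x_{k+1}=\bar x_k-\sum_i\pi_i\beta_k^iw_k^i$, the last claim follows.

Let $S=E_k+\|g_k\|$. Then $\|x_k^j-\beta_k^jw_k^j-\bar x_k\|\le2\kappa S$. It follows that $\|x_{k+1}^i-x_k^i\|\le3\kappa S$. Because $\|\bar x_k-x^*\|\le\kappa\|g_k\|$, we also have $r_{k+1}\le3\kappa S$. Using (4),

$$\begin{aligned}
e_{k+1}^x&\le2\kappa\varepsilon S,\\
e_{k+1}^y&\le\varepsilon e_k^y+3\kappa\varepsilon S\le4\kappa\varepsilon S,\\
e_{k+1}^z&\le\varepsilon(e_k^z+e_k^y+e_{k+1}^y+3\kappa S)\le6\kappa\varepsilon S.
\end{aligned}$$

These add up to the recursion.

Finally, $w_1^i=\sum_jW_{ij}p_1^j/(m\pi_j)$ and (4) give $e_1^z\le2\varepsilon(G+r_1)$. Together with $e_1^x\le2r_1$, this bounds $E_1$. ∎

If $D=0$, Lemma 1 gives $r_k=0$ for all $k\ge1$. We assume $D>0$ from now on.

**Lemma 2.** *If $\varepsilon\le1/2$, $k\ge1$ and $g_k\ne0$, then*
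$$(\beta_{k+1}-B_k)\|g_k\|\le4\kappa^3(E_k+E_{k+1}).$$

*Proof.* Fix $i$. Let $s=x_k^+-\bar x_k$, $v=\nabla f_i(x_k^+)-\nabla f_i(\bar x_k)$, $s'=s_{k+1}^i$ and $v'=v_{k+1}^i$. By Lemma 1, both $\|s-s'\|$ and $\|v-v'\|$ are at most $d=2\kappa(E_k+E_{k+1})$.

Suppose $s'\ne0$. We have $\|v'\|\le\|s'\|$ and
$$\Big\|\frac{s}{\|s\|^2}-\frac{s'}{\|s'\|^2}\Big\|=\frac{\|s-s'\|}{\|s\|\|s'\|}.$$
So the quotients $s^\top v/\|s\|^2$ and $s'^\top v'/\|s'\|^2$ differ by at most $2d/\|s\|$. Both are at least $1/\kappa$, which gives

$$\beta_{k+1}^i\le\frac1{\ell_i(\bar x_k,x_k^+)}+\frac{2\kappa^2d}{\|s\|}.$$

If $s'=0$, the same bound holds because $\|s\|\le d$ and $\beta_{k+1}^i\le\kappa$. Average with the weights $\pi_i$ and use $\|s\|\ge\|g_k\|$. ∎

**Lemma 3.** *Let $\delta\in(0,1]$, $\rho\in[1/2,1)$, $0<\varepsilon_0\le\delta/(384\kappa^4)$ and $\varepsilon\le\varepsilon_0$. Put $R_k=64\kappa^3D\rho^k/\delta$. Then $\|g_1\|\le\delta R_1$. If $\|g_j\|\le R_j$ for $1\le j\le k$, then*

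$$\|\bar x_{k+1}-x_k^+\|\le\delta R_k,\qquad(\beta_{k+1}-B_k)\|g_k\|\le\delta R_k\quad(\text{if }g_k\ne0),\tag{5}$$

*and $r_k\le2\kappa R_k\le\varepsilon_0^{-1}\rho^kD$.*

*Proof.* The first claim follows from $\|g_1\|\le D$. Let $\delta'=\delta/(8\kappa^3)$. Then $E_1\le4D\le\delta'R_1$. If $j\le k$ and $E_j\le\delta'R_j$, Lemma 1 gives $E_{j+1}\le24\kappa\varepsilon R_j\le\delta'R_{j+1}$. Now apply Lemmas 1–2 and the bound $r_k\le E_k+\kappa\|g_k\|$. ∎

### 4.2. Contraction Relationship

A BB step can increase the cost, the gradient norm and the distance to $x^*$. We therefore use a Lyapunov function that also depends on the step about to be taken. Its parameters are chosen in one of two ways.

| Case | Requirement | $T$ | $c$ | $\eta$ |
|---|---|---|---|---|
| (a) | $\kappa\le3-\tau$ | $2-\tau$ | $1+1/T$ | $(1-\tau)^2/160$ |
| (b) | none | $1+1/(5m)$ | $1$ | $1/(10m)$ |

Put $\gamma_0=(1+c)/T^2$ and $\gamma=(1-\eta)\gamma_0$. For $0\le t\le T$, define

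$$V(x,t)=2(f(x)-f^*)+(\gamma t^2-1+\eta)\|\nabla f(x)\|^2.$$

Since $\|\nabla f\|^2\le2(f-f^*)\le\kappa\|\nabla f\|^2$ and $\gamma t^2\le3$,

$$\eta\|\nabla f(x)\|^2\le V(x,t)\le4\kappa\|\nabla f(x)\|^2.\tag{6}$$

**Lemma 4.** *In either case, let $g=\nabla f(x)\ne0$, $t,t_+\in[0,T]$ and $x^+=x-(1+t)g$. If $1+t_+\le B(x,x^+)$, then*

$$V(x^+,t_+)\le V(x,t)-\eta\|g\|^2.$$

*Proof.* **Step 1: reduction to a scalar inequality.** Put $s=x^+-x$, $g^+=\nabla f(x^+)$ and $d_i=s-\nabla f_i(x^+)+\nabla f_i(x)$. The function $\varphi_i=\frac12\|\cdot\|^2-f_i$ is convex with a $(1/c)$-Lipschitz gradient. By [16, Theorem 2.1.5] (see also [17]),

$$\varphi_i(x^+)\ge\varphi_i(x)+\langle\nabla\varphi_i(x),s\rangle+\tfrac c2\|d_i\|^2.$$

Averaging over $i$ gives $2(f(x^+)-f(x))\le(t^2-1)\|g\|^2-c\operatorname{avg}_i\|d_i\|^2$. It thus suffices to prove $\Psi(\gamma)\le-\eta\|g^+\|^2$, where

$$\Psi(a)=(1-a)t^2\|g\|^2-c\operatorname{avg}_i\|d_i\|^2+(at_+^2-1)\|g^+\|^2.$$

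We have $\Psi(\gamma)=(1-\eta)\Psi(\gamma_0)+\eta\Psi(0)$ and $\Psi(0)\le t^2\|g\|^2-\|g^+\|^2$. Since $\eta\le1/2$, it is enough to show

$$\Psi(\gamma_0)\le-2\eta t^2\|g\|^2.\tag{7}$$

Note that $g^+=-tg-\operatorname{avg}_id_i$ and $\gamma_0t_+^2-1\le c$. For $t=0$, (7) follows from Jensen's inequality.

Let $t>0$. Write $\ell_i=\ell_i(x,x^+)$ and $b_i=1-\ell_i\ge0$, so that $d_i=b_is+d_i^\perp$ with $d_i^\perp\perp g$. By Jensen's inequality again, the orthogonal parts contribute a nonpositive amount to $\Psi(\gamma_0)$. Set

$$\xi_i=(1+1/t)b_i,\qquad X=\operatorname{avg}_i\xi_i,\qquad Y=\operatorname{avg}_i\xi_i^2\ge X^2.$$

The component of $g^+$ along $g$ is $-t(1-X)g$. Hence $\Psi(\gamma_0)\le t^2\|g\|^2F$, where

$$F=1-\gamma_0-cY+(\gamma_0t_+^2-1)(1-X)^2\le1+c-\gamma_0-2cX.\tag{8}$$

It remains to prove $F\le-2\eta$.

**Step 2: case (b).** Here $2-\gamma_0\le4(T-1)=4/(5m)$. If $X\ge1/(2m)$, then (8) gives $F\le-1/(5m)=-2\eta$.

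Otherwise every $\xi_i<1/2$. Since $T\le6/5$, this yields $b_i\le1/3$ and thus $t_+\le1/2$. Then $\gamma_0t_+^2\le1$, so $F\le1-\gamma_0\le-1/5\le-2\eta$.

**Step 3: case (a).** Here $\gamma_0\ge5/(2T^2)\ge5/8$. If $X\ge1$, then (8) gives $F\le-\gamma_0$. So let $X\le1$.

We have $1/\ell_i\le1+T=cT$ and $b_i\le\xi_i/c$. Therefore

$$\frac1{\ell_i}-1=\frac{b_i}{\ell_i}\le T\xi_i,\qquad\frac1{\ell_i}-1=b_i+\frac{b_i^2}{\ell_i}\le\frac{\xi_i+T\xi_i^2}c.$$

The numbers $1/\ell_i-1$ lie in $[0,T]$, so their $\pi$-average exceeds their uniform average by at most $\tau T$. With $Z=\min\{X,Y\}\in[X^2,X]$, we obtain $t_+\le\tau T+(X+TZ)/c$. Consequently

$$F\le\Phi(Z):=2X-X^2-cZ-\gamma_0(1-P^2),\qquad P=(1-X)\Big(\tau T+\frac{X+TZ}c\Big).$$

The function $\Phi$ is convex in $Z$, so it suffices to check the two endpoints. Write $\theta=1-\tau=T-1\in(0,1]$, so that $\tau T=1-\theta^2$.

*Endpoint $Z=X$.* Here

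$$0\le P=T(1-X)(\tau+X)\le(1+\theta)(1-\theta/2)^2\le1-\theta^2/2.$$

Also $2X-X^2-cX=X(\theta/T-X)\le\theta^2/(4T^2)$. Hence
$$\Phi(X)\le\frac{\theta^2}{4T^2}-\frac{5\theta^2}{4T^2}\le-\frac{\theta^2}4.$$

*Endpoint $Z=X^2$.* From $(1-X)(1+TX)\le(1+T)^2/(4T)$ we get $P\le(1-X)(1-\theta^2)+X(1+T)/4$. By convexity of the square,

$$P^2\le(1-X)(1-\theta^2)+X(1+T)^2/16.$$

Moreover $2/\gamma_0=T^2-T^2/(2T+1)\le T^2-T/3$. Using $1-\theta^2-T^2=-2\theta T$, we find

$$-\frac{\Phi(X^2)}{\gamma_0}=1-P^2-\frac{2X}{\gamma_0}+T^2X^2\ \ge\ (TX-\theta)^2+X\Big(\frac T3-\frac{(1+T)^2}{16}\Big).$$

The last bracket is concave in $T$ and is at least $1/12$ at $T=1$ and $T=2$, hence on $[1,2]$. Either $TX\le\theta/2$ or $X\ge\theta/4$. In both cases the right side is at least $\theta^2/48$. Thus $\Phi(X^2)\le-\theta^2/80=-2\eta$. ∎

For large $\kappa$ we use a spectral argument. Induction over eigenvalues goes back to [6–8], and spectral intervals are used in [9]. The role of relaxation factors below $2$ is familiar from [18]. Here we also need to tolerate errors that are only polynomially small in $\kappa$. This is achieved by the last step of the next proof.

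**Lemma 5.** *Let $Q$ be symmetric with spectrum in $[1/\kappa,1]$. Let $\Delta\in(0,1]$, $\rho_0=1-\min\{1/\kappa,\Delta/2\}$ and $\rho\in(\rho_0,1)$. Put*

$$q=1+\frac\Delta{16},\quad\omega=1-\frac1q,\quad K=\frac{64}{\sqrt\omega},\quad N=\lceil\log_q\kappa\rceil,\quad\zeta=\frac{\omega(\rho-\rho_0)}{8(16K)^N}.$$

*Let $u_k\in\mathbb R^n$ and $\beta_k\in[1,\kappa]$ for $k\ge1$, with $\|u_1\|\le\zeta$. Suppose that whenever $\|u_1\|,\dots,\|u_k\|\le1$,*

$$\|\rho u_{k+1}-(I-\beta_kQ)u_k\|\le\zeta,\qquad\Big(\beta_{k+1}-\frac{(2-\Delta)\|u_k\|^2}{u_k^\top Qu_k}\Big)\|u_k\|\le\zeta,\tag{9}$$

*the second inequality being required only if $u_k\ne0$. Then $\|u_k\|\le1$ for all $k$.*

*Proof.* Let $\lambda_l=q^l/\kappa$. For $0\le l\le N$, let $\Pi_l$ be the spectral projection of $Q$ for $(\lambda_{l-1},\lambda_l]$, and put $M_l=K^{l-N}/2$. Then $\sum_lM_l\le1$ and

$$16^N\Big(\frac\zeta\omega+\frac\zeta{\rho-\rho_0}\Big)\le\frac{M_0}2.\tag{10}$$

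We prove by induction on $k$ that $\|\Pi_lu_k\|\le M_l$ for all $l$. This is clear for $k=1$. Assume it up to $k$, and fix $l$.

**Step 1: growth in one interval.** Put $b=1+\rho_0$, and note that $b\ge2-\Delta/2\ge(2-\Delta)q^3$. Let $h_j$ be the least integer $h\ge0$ with $\beta_j\lambda_l\le bq^h$. Then $h_j\le l$.

Since $\rho_0\ge1/2$ and $q\le17/16$, induction on $h$ gives $bq^h-1\le\rho_02^h$. Also $1-\beta_j/\kappa\le\rho_0$. Hence $\|(I-\beta_jQ)\Pi_l\|\le\rho_02^{h_j}$. By (9), for $1\le i\le k$,

$$\|\Pi_lu_{k+1}\|\le2^{h_i+\dots+h_k}\Big(\|u_i\|+\frac\zeta{\rho-\rho_0}\Big).\tag{11}$$

**Step 2: a long step is preceded by a small vector.** We claim that if $2\le j\le k$ and $h=h_j\ge1$, then

$$\|u_{j-1}\|\le32^{-h}M_l+\zeta/\omega.\tag{12}$$

We may assume $\|u_{j-1}\|>\zeta/\omega$. Let $a$ be the Rayleigh quotient of $Q$ at $u_{j-1}$. By (9), $\beta_j-(2-\Delta)/a<\omega\le\omega\beta_j$. Since $\beta_j\lambda_l>bq^{h-1}$, this gives

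$$a<(2-\Delta)q/\beta_j<\lambda_{l-h}/q.$$

So eigenvalues above $\lambda_{l-h}$ carry at most a fraction $1/q$ of $\|u_{j-1}\|^2$. Therefore
$$\omega\|u_{j-1}\|^2\le\sum_{i\le l-h}M_i^2\le4K^{-2h}M_l^2,$$
which implies (12).

**Step 3: choosing where to start (11).** If $h_k=0$, then $\|\Pi_lu_{k+1}\|\le(\rho_0M_l+\zeta)/\rho\le M_l$.

Otherwise, let $j\in\{1,\dots,k\}$ be the least index such that $h_{i-1}>2h_i$ for all $j<i\le k$. Then $1\le h_j\le N$ and $h_j+\dots+h_k\le2h_j$. If $j=1$, then (11) with $i=1$ and (10) give $\|\Pi_lu_{k+1}\|\le M_0/2$.

If $j\ge2$, minimality gives $h_{j-1}\le2h_j$. Apply (11) with $i=j-1$, followed by (12) and (10):

$$\|\Pi_lu_{k+1}\|\le16^{h_j}\Big(32^{-h_j}M_l+\frac\zeta\omega+\frac\zeta{\rho-\rho_0}\Big)\le\frac{M_l}2+\frac{M_0}2\le M_l.\qquad∎$$

### 4.3. Main Results

**Theorem 1 (general costs).** *Let Assumptions 1–2 hold and let the step-sizes be admissible. Suppose that either*

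*(a) $\kappa\le3-\tau$, in which case let $\eta=(1-\tau)^2/160$; or*

*(b) $\pi^\top\alpha_k\le\big(2+\frac1{5m}\big)\frac1{mL}$ for all $k\ge1$, in which case let $\eta=1/(10m)$.*

*Put $\varepsilon_0=10^{-6}\eta^2\kappa^{-5}$. If $H\ge H(\varepsilon_0)$, then from every initialization*

$$\max_i\|x_k^i-x^*\|\le\varepsilon_0^{-1}\Big(1-\frac\eta{16\kappa}\Big)^kD\qquad(k\ge1).$$

*Proof.* In both cases $t_k=\beta_k-1\in[0,T]$. Apply Lemma 3 with $\rho=1-\eta/(16\kappa)$ and $\delta=\eta^2/(1100\kappa)$. We show by induction that $V_k:=V(\bar x_k,t_k)\le\eta R_k^2$. By (6) this gives $\|g_k\|\le R_k$, and the theorem follows from Lemma 3.

For $k=1$ we have $V_1\le4\kappa\delta^2R_1^2\le\eta R_1^2$. Assume the bound up to $k$. If $g_k\ne0$, put $t_+=\min\{t_{k+1},B_k-1\}\in[0,T]$. Lemma 4 and (6) give

$$V(x_k^+,t_+)\le\big(1-\tfrac\eta{4\kappa}\big)V_k.$$

If $g_k=0$, this holds trivially with $t_+=t_{k+1}$.

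We have $\|\nabla f(x_k^+)\|\le4\|g_k\|\le4R_k$ and $\gamma T\le3$. By (5), replacing $t_+$ with $t_{k+1}$ increases $V$ by at most
$$32\gamma T(t_{k+1}-t_+)\|g_k\|^2\le96\delta R_k^2.$$
Again by (5), replacing $x_k^+$ with $\bar x_{k+1}$ changes each of $2f$ and $\|\nabla f\|^2$ by at most $9\delta R_k^2$. This increases $V$ by at most $36\delta R_k^2$. Hence

$$V_{k+1}\le\Big(\eta-\frac{\eta^2}{4\kappa}+132\delta\Big)R_k^2\le\eta\Big(1-\frac\eta{8\kappa}\Big)R_k^2\le\eta R_{k+1}^2.\qquad∎$$

**Remark 2.** Part (b) covers (2) without the extra margin used in the proof in [1]. When that margin does hold, the standard gradient-step estimate gives $\|\nabla f(x_k^+)\|\le(1-1/\kappa)\|g_k\|$. Lemma 3 then yields any factor $\rho>\max\{1/2,1-1/\kappa\}$ for large $H$.

**Theorem 2 (arbitrary condition number).** *Let Assumptions 1–2 hold, let the step-sizes be admissible, and let the $f_i$ be $C^2$ near $x^*$. Suppose that $\Theta\le2-\Delta$ with $\Delta\in(0,1]$. Let $\rho_0=1-\min\{1/\kappa,\Delta/2\}$, $\rho\in(\rho_0,1)$ and*

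$$\varepsilon_0=(\rho-\rho_0)(2\kappa)^{-C\Delta^{-1}\ln(2/\Delta)},$$

*where $C$ is a sufficiently large absolute constant. There is $D_0\in(0,\infty]$, independent of $H$, such that $H\ge H(\varepsilon_0)$ and $D\le D_0$ imply*

$$\max_i\|x_k^i-x^*\|\le\varepsilon_0^{-1}\rho^kD\qquad(k\ge1).$$

*For quadratic costs $D_0=\infty$, so the convergence is global.*

*Proof.* Take $\zeta$ from Lemma 5 and put $\delta=\zeta/(2\kappa^2)$. We have $N=O(1+\Delta^{-1}\ln\kappa)$, while $\ln K$ and $\ln(1/\omega)$ are $O(\ln(2/\Delta))$. So $\varepsilon_0\le\delta/(384\kappa^4)$ for a suitable absolute $C$, and Lemma 3 applies.

Choose $r_*>0$ such that $\|\nabla^2f_i(x)-Q_i\|\le\delta$ for all $i$ whenever $\|x-x^*\|\le r_*$. For quadratics take $r_*=\infty$. Put $D_0=\varepsilon_0r_*$ and $u_k=g_k/R_k$. Then $\|u_1\|\le\delta\le\zeta$.

Suppose $\|u_1\|,\dots,\|u_k\|\le1$. Both $\bar x_k$ and $x_k^+$ lie within $2\kappa R_k\le D/\varepsilon_0\le r_*$ of $x^*$. Integrating the Hessians between these points gives

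$$\|\nabla f(x_k^+)-(I-\beta_kQ)g_k\|\le\kappa\delta\|g_k\|$$

and, if $g_k\ne0$,

$$B_k\le\sum_i\pi_i\frac{\|g_k\|^2}{g_k^\top Q_ig_k}+\kappa^2\delta\le\frac{\Theta\|g_k\|^2}{g_k^\top Qg_k}+\kappa^2\delta.$$

Combined with (5), these bounds give (9). Lemma 5 shows that $\|g_k\|\le R_k$ for all $k$, and Lemma 3 completes the proof. ∎

**Remark 3.** Fix $\Delta$ and take $\rho=(1+\rho_0)/2$. For quadratics, $H=O\big(\ln(2\kappa/\underline\pi)/(1-\sigma)\big)$ suffices. Accuracy $\xi D$, with $0<\xi<1$, is then reached in $O(\kappa\ln(2\kappa/\xi))$ iterations. For other costs, $D\le D_0$ holds when the $x_0^i$ are near $x^*$, the initial step-sizes are small and $H$ is large.

**Theorem 3 (sharpness).** *Let Assumptions 1–2 hold with $f_i(x)=\frac12x^\top Q_ix$, where the $Q_i$ commute and $\Theta>2$. For every $H\ge H\big((\Theta-2)/(48\kappa^2)\big)$ and either rule in (3), there are initializations arbitrarily close to $x^*=0$ for which*
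$$\|g_k\|\ge(\Theta/2)^{k-1}\|g_1\|>0\qquad(k\ge1).$$

*Proof.* In a common eigenbasis, write $Q_i=\operatorname{diag}(\lambda_{il})_l$ and $Q=\operatorname{diag}(\bar\lambda_l)_l$. For $u\ne0$, the weights $\nu_l=\bar\lambda_lu_l^2/u^\top Qu$ sum to one. By Jensen's inequality,

$$\frac{u^\top Qu}{u^\top Q_iu}=\Big(\sum_l\nu_l\frac{\lambda_{il}}{\bar\lambda_l}\Big)^{-1}\le\sum_l\nu_l\frac{\bar\lambda_l}{\lambda_{il}}.$$

So $\Theta$ is attained at a common eigenvector $u$, which we may take arbitrarily short. Write $Q_iu=\lambda_iu$.

Start from $x_0^i=u$ and $\alpha_0^i=1/(m\lambda_i)$. All iterates stay on the line $\mathbb Ru$, so both rules give $\beta_k^i=1/\lambda_i$. Hence $\nabla f(x_k^+)=(1-\Theta)g_k$. Since $\Theta>2$ forces $m\ge2$, we have $x_1^i=(1-1/m)u\ne0$.

Put $\delta=(\Theta-2)/(2\kappa)$, which is below $1$ because $\Theta\le\kappa$. The choice of $H$ gives $24\kappa\varepsilon\le\delta$. Since $G=e_1^x=0$, Lemma 1 gives $E_1\le4\kappa\varepsilon\|g_1\|\le\delta\|g_1\|$. If $E_k\le\delta\|g_k\|$, the same lemma gives

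$$\|g_{k+1}\|\ge(\Theta-1-\kappa\delta)\|g_k\|=\tfrac\Theta2\|g_k\|,\qquad E_{k+1}\le24\kappa\varepsilon\|g_k\|\le\delta\|g_{k+1}\|.$$

The claim follows by induction. ∎

Fix a network with $m\ge2$ and one of the rules (3). Let $\kappa_{\rm gen}$ be the supremum of those $\kappa$ for which, for all large $H$, ADBB converges globally on every problem satisfying Assumption 2 with $L/\mu\le\kappa$. Define $\kappa_{\rm quad}$ in the same way for quadratic costs.

**Corollary 1.** *The threshold $\kappa_{\rm quad}$ is the unique solution $\kappa>1$ of*

$$\max_{S\subseteq\{1,\dots,m\}}\Big[(\kappa-1)(p_S-q_S)+\frac{(\kappa-1)^2}\kappa\,q_S(1-p_S)\Big]=1,\tag{13}$$

*where $p_S=\sum_{i\in S}\pi_i$ and $q_S=|S|/m$. Moreover, with $1/0=\infty$,*

$$3-\tau\le\kappa_{\rm gen}\le\kappa_{\rm quad}\le1+\frac1\tau.$$

*If $\pi$ is uniform and $m$ is even, then $\kappa_{\rm quad}=3+2\sqrt2$.*

*Proof.* For given $\kappa$, the largest possible $\Theta$ is the maximum of $(\sum_i\pi_i/\lambda_i)(\operatorname{avg}_i\lambda_i)$ over $\lambda\in[1/\kappa,1]^m$. It is attained by scalar quadratics. The expression is convex in each $\lambda_i$ separately, so we may take $\lambda_i=1/\kappa$ on a set $S$ and $\lambda_i=1$ elsewhere. Its value is then one plus the bracket in (13).

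It suffices to consider the sets consisting of the $j$ largest weights, for $1\le j<m$. For these, $p_S\ge q_S$ and $q_S(1-p_S)>0$. So the left side of (13) increases strictly from $0$ to $\infty$. Theorems 2–3 identify the solution with $\kappa_{\rm quad}$.

The upper bound follows from $\max_S(p_S-q_S)=\tau$, and the lower bound is Theorem 1(a). For uniform $\pi$ and even $m$, (13) reads $(\kappa-1)^2=4\kappa$. ∎

## 5. Examples

The following case studies are exact calculations.

### Case Study 1

Every positive probability vector $\pi$ is the Perron vector of a directed ring. Let agent $i$ give weight $\underline\pi/(2\pi_i)$ to its predecessor and the rest to itself. Take $m=20$, $\pi_1=0.85$ and equal remaining entries. Then $\tau=0.8$, and Corollary 1 gives
$$2.2\le\kappa_{\rm gen}\le2.25.$$
On the same network, Theorem 2 covers quadratics of every condition number with $Q_i\succ Q/2$.

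### Case Study 2

The term $1/(5m)$ in Theorem 1(b) has the right order on every network with $m\ge2$. Take scalar quadratics with $\lambda_2=\dots=\lambda_m=L=1$. Choose $\lambda_1\in(0,1)$ so that $\sum_i\pi_i/\lambda_i=2+2/(m-1)$. This number is $m\pi^\top\alpha_k$ for all $k\ge1$. However,
$$\Theta=\frac{2(m-1+\lambda_1)}{m-1}>2,$$
so ADBB diverges from the initializations of Theorem 3.

### Case Study 3

For the full class of admissible step-sizes, the constant $3$ in Theorem 1(a) cannot be raised to $2+\sqrt2$. Let $m=n=1$, $\mu=1$ and $L=2+\sqrt2$. Let $f'$ be odd and continuous, with slope $L$ on $[-1,1]$ and slope $1$ elsewhere. Alternating the step $1/L$ with the long BB step, which equals $1$, produces the cycle

$$L-1\ \to\ 1\ \to\ 1-L\ \to\ -1\ \to\ L-1.$$

## 6. Conclusions and Future Work

The convergence of ADBB can be certified from the problem and the network, without assumptions on the step-sizes it generates. For general costs, $\kappa\le3-\tau$ suffices, and this is sharp to first order as $\tau\to1$. For quadratics, and locally for $C^2$ costs, $\Theta<2$ suffices at every condition number, and the constant $2$ cannot be increased.

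We have not determined $\kappa_{\rm gen}$ exactly; for balanced networks with even $m$, our bounds place it in $[3,\,3+2\sqrt2]$. The boundary case $\Theta=2$, the classification of noncommuting instances with $\Theta>2$, and the behavior for small $H$ also remain open. The numerical constants in the rates have not been optimized.
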